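\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eee}{{\rm e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sylvester's problem without rotational invariance}
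\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Sylvester problem, random polytope, expected $f$-vector, Radon partition, conic intrinsic volumes, internal and external angles, beta distribution}

\subjclass[2020]{Primary: 60D05, 52A22; Secondary: 52A55, 52B05}

\begin{abstract}
Let $X_1,X_2,\ldots$ be i.i.d.\ random points in $\R^d$ with an arbitrary distribution that gives zero mass to hyperplanes. We express the following quantities through integrals of an explicit determinant over $\R^{d+1}\times\R^{d+1}$, taken in general with a Gaussian convergence factor:
\begin{itemize}
\item[(i)] the probability that the convex hull of $d+2$ points is a simplex;
\item[(ii)] the expected $f$-vector and the probabilities of Radon partitions, for any number $n\geq d+2$ of points;
\item[(iii)] the probability that $d+3$ points are in convex position, provided the second moments are finite.
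\end{itemize}
If the distribution is rotationally invariant in $d-r\geq 3$ of the coordinates and a marginal density satisfies a mild bound, then in (i) and (ii) it suffices to integrate over $\R^{r+1}\times\R^{r+1}$, however large $d$ is. For the beta-type distributions meeting these conditions, (i) collapses to the formulas of Gusakova and Kabluchko.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent random points in $\R^d$ with a common distribution $\mu$, and write $[X_1,\ldots,X_n]$ for their convex hull. We always assume that $\mu$ is \emph{non-degenerate}, by which we mean that every affine hyperplane has measure zero. A question going back to Sylvester~\cite{Syl} asks how likely it is that the points are in convex position, that is, that each of them is a vertex of the hull. The first non-trivial case is $n=d+2$, where one has to find
\[
p_d(\mu):=\P\big[[X_1,\ldots,X_{d+2}]\text{ is a simplex}\big].
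\]

Kingman~\cite{Kin} evaluated $p_d(\mu)$ for the uniform distribution in a ball. Gusakova and Kabluchko~\cite{GK} did so for the normal, beta and beta prime distributions, by identifying $p_d(\mu)$ with twice an expected angle sum of a random simplex. For the same three families, Kabluchko and Panzo~\cite{KP} found the probabilities of all combinatorial types of $[X_1,\ldots,X_{d+2}]$, and the expected $f$-vector is known for every $n$; see~\cite{AS,BV,Kab21,KTZ}, and~\cite{KS} for beta points with different parameters. Radon partitions of Gaussian samples are studied in~\cite{FNP,Kuc,Whi}. For $d+3$ points there are results on the uniform distribution on the $d$-sphere~\cite{Kab26} and on a planar beta prime distribution~\cite{GPS}. All these distributions are rotationally invariant.

Much less is available for i.i.d.\ samples without symmetry. Efron's integral formulas~\cite{Efr} allow general densities, but they concern $d=2$ and $d=3$, where the number of facets determines the number of vertices. If $\mu$ is uniform in a convex body, then $p_d(\mu)$ is a multiple of the expected volume of a random simplex and hence, by a theorem of Vitale~\cite{Vit}, of the volume of a zonoid. This reduction needs a constant density. The case of a general $\mu$ is regarded in~\cite{GK} as essentially out of reach.

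\vspace*{2mm}
In this note we extend the formulas of~\cite{GK} to \emph{every} non-degenerate $\mu$. We show that $p_d(\mu)$ is an integral over $\R^{d+1}\times\R^{d+1}$ of a determinant whose entries are expectations involving a single random point. In general the integral is taken with a Gaussian convergence factor; it converges absolutely, for instance, if $\mu$ has a bounded density with compact support. The same determinant gives the expected $f$-vector and the probabilities of Radon partitions for all $n\geq d+2$. A related one solves Sylvester's problem for $d+3$ points when the second moments are finite.

These are integral formulas rather than closed forms, but the number of integrations drops as symmetry is added. Under mild assumptions, rotational invariance in all but $r$ coordinates leaves $2r+2$ outer variables in the formulas for $p_d(\mu)$, the $f$-vector and the Radon partitions. A body of revolution, for example, needs four variables and a $2\times2$ determinant in every dimension $d\geq4$. The integrals of~\cite{GK} reappear when $r=0$; see Example~\ref{ex:beta}.

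Our argument works with the cone of affine dependences of the sample that have prescribed signs. The internal and the external angle at a face of this cone each contain the square root of a Gram determinant, which is hard to average. However, it is the same determinant in both angles. In their product the root disappears, and the expectation can then be computed for any distribution.

Several ingredients are borrowed. Affine dependences were brought to the Gaussian Sylvester problem by Frick, Newman and Pegden~\cite{FNP}, and conic integral geometry is applied to Gaussian samples in~\cite{AS,BV,Kuc,Whi}. The Fourier representation of an internal angle is the method of Daniels and Rogers~\cite{Rog}. The decomposition of a Gaussian projection according to its support is familiar from Kud\^o~\cite{Kud}, and the averaging step is Andr\'eief's identity~\cite{And}.

The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

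\section{Results}\label{sec:results}

\subsection{Notation}
For a point $x$ we put $\bar x:=(1,x)$. The positive hull is denoted by $\pos$, and $f_k$ is the number of $k$-dimensional faces of a polytope. We regard the standard normal distribution function $\Phi$ as an entire function, so that
\begin{equation}\label{eq:Phi}
\Phi(\ii p)=\frac12+\frac{\ii}{\sqrt{2\pi}}\int_0^p \eee^{z^2/2}\,\dd z,\qquad p\in\R.
\end{equation}
For parameters $\bt=(t_0,t_+,t_-)\in\C^3$ define
\[
g(p,q):=\eee^{-(p^2+q^2)/2}\big(t_0+t_+\Phi(\ii p)+t_-\Phi(-\ii p)\big),\qquad p,q\in\R.
\]
This function is bounded. Let $W$ be a random vector in $\R^m$ with $\E\|W\|^2<\infty$. We attach to it two scalar functions and an $m\times m$ matrix, depending on $u,v\in\R^m$ and linearly on $\bt$:
\begin{equation}\label{eq:abA}
\begin{aligned}
a(u,v)&:=\E\, g(\ip uW,\ip vW),\\
b(v)&:=\E\big[t_+\Phi(\ip vW)+t_-\Phi(-\ip vW)\big],\\
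A(u,v)&:=\frac1{2\pi}\,\E\big[g(\ip uW,\ip vW)\,WW^\top\big].
\end{aligned}
\end{equation}
For integers $m<s\leq n$ put
\begin{equation}\label{eq:I}
I_{n,s}(\bt):=\frac{n!}{(s-m)!\,(n-s)!}\iint a(u,v)^{s-m}\,b(v)^{n-s}\det A(u,v)\,\dd u\,\dd v .
\end{equation}
Here and below, $\iint$ is an integral over $\R^m\times\R^m$. It is understood as the limit, as $\eps\downarrow0$, of the integrals with the additional factor $\eee^{-\eps(\|u\|^2+\|v\|^2)/2}$. The existence of this limit is part of our assertions, and $I_{n,s}$ is then a homogeneous polynomial of degree $n$ in $\bt$. By Lemma~\ref{lem:abs}, the integral~\eqref{eq:I} converges absolutely as soon as independent copies $W_1,\ldots,W_m$ of $W$ satisfy
\begin{equation}\label{eq:cond}
\E\,|\det(W_1,\ldots,W_m)|^{-\eta}<\infty\qquad\text{for some }\eta>0.
\end{equation}

\subsection{Sylvester problem for arbitrary distributions}
Let $X$ have distribution $\mu$. In this subsection $m=d+1$ and
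\begin{equation}\label{eq:W}
W=\omega\bar X,
\end{equation}
where $\omega>0$ is any random variable such that $\E\|W\|^2<\infty$. One can always take $\omega=1/\|\bar X\|$, and one can take $\omega=1$ if $\mu$ has finite second moments.

\begin{theorem}[Sylvester problem for arbitrary distributions]\label{thm:main}
Let $\mu$ be a non-degenerate distribution on $\R^d$. Define $a$ and $A$ by~\eqref{eq:abA} and~\eqref{eq:W} with $\bt=(t,1,0)$. Then
\[
p_d(\mu)=2\,(d+2)!\iint \frac{\partial}{\partial t}\Big(a(u,v)\det A(u,v)\Big)\Big|_{t=0}\,\dd u\,\dd v .
\]
\end{theorem}

This is a special case of a formula for any number of points. An \emph{affine dependence} of $X_1,\ldots,X_n$ is a vector $\lambda\in\R^n$ with $\sum_i\lambda_i\bar X_i=0$. Put $K_0=\R$, $K_+=[0,\infty)$ and $K_-=(-\infty,0]$. For $k_0+k_++k_-=n$ let
\[
P_n(k_0,k_+,k_-):=\P\big[K_0^{k_0}\times K_+^{k_+}\times K_-^{k_-}\text{ contains a non-zero affine dependence}\big].
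\]
For $1\le k\leq d$, the simplex $[X_1,\ldots,X_k]$ is a face of the hull if and only if some affine function vanishes at $X_1,\ldots,X_k$ and is positive at the other points. Motzkin's theorem of the alternative therefore gives
\begin{equation}\label{eq:faces}
\E f_{k-1}([X_1,\ldots,X_n])=\binom nk\big(1-P_n(k,n-k,0)\big),\qquad 1\leq k\leq d.
\end{equation}
In particular, $p_d(\mu)=(d+2)P_{d+2}(1,d+1,0)$. The probability of a given Radon partition is
\[
\P\big[[X_1,\ldots,X_k]\cap[X_{k+1},\ldots,X_n]\neq\varnothing\big]=P_n(0,k,n-k),\qquad 1\leq k<n.
\]

\begin{theorem}[Faces and Radon partitions]\label{thm:general}
Let $\mu$ be a non-degenerate distribution on $\R^d$ and let $W$ be as in~\eqref{eq:W}. For $n=k_0+k_++k_-\geq d+2$ and $k_0\leq d+1$,
\begin{equation}\label{eq:master}
\frac{n!}{k_0!\,k_+!\,k_-!}\,P_n(k_0,k_+,k_-)
=\text{coefficient of } t_0^{k_0}t_+^{k_+}t_-^{k_-}\text{ in }\
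2\!\!\sum_{\substack{s=d+2,\,d+4,\ldots\\ s\leq n}}\!\! I_{n,s}(\bt).
\end{equation}
\end{theorem}

By the binomial theorem, the polynomial on the right-hand side equals
\[
\frac{n!}{(n-d-1)!}\iint\big((b+a)^{n-d-1}-(b-a)^{n-d-1}\big)\det A\,\dd u\,\dd v,
\]
so the sample size enters the integrand only as an exponent.

For $d+3$ points, the expected number of vertices no longer determines the probability of convex position. The next theorem supplies the missing quantity.

\begin{theorem}[Sylvester problem for $d+3$ points]\label{thm:d3}
Let $\mu$ be a non-degenerate distribution on $\R^d$ with finite second moments. For $u,v\in\R^{d+1}$ put
\[
c(u):=\E\,\frac1{1+\ii\ip u{\bar X}},\qquad
B(u,v):=\E\,\frac{\bar X\bar X^\top}{(1-\ii\ip u{\bar X})(1-\ii\ip v{\bar X})}.
\]
Then $[X_1,\ldots,X_{d+3}]$ is a simplex with probability
\[
p_d^*(\mu)=\frac{2\,(d+3)!}{(2\pi)^{2d+2}}\iint c(u)\,c(v)\det B(u,v)\,\dd u\,\dd v .
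\]
The points $X_1,\ldots,X_{d+3}$ are in convex position with probability
\[
1-(d+3)P_{d+3}(1,d+2,0)+p_d^*(\mu),
\]
where the middle term is given by~\eqref{eq:master}.
\end{theorem}

\begin{example}[Cubes and Dirichlet distributions]
Let $\varphi$ be the characteristic function of $W$, and let $N_1,N_2$ be independent standard normal variables. Since $g(p,q)=\E[(t_0+t_{\sgn N_1})\eee^{\ii(pN_1+qN_2)}]$, we have
\[
a=\E\big[(t_0+t_{\sgn N_1})\,\varphi(N_1u+N_2v)\big],\qquad
A=-\frac1{2\pi}\E\big[(t_0+t_{\sgn N_1})\,(\nabla^2\varphi)(N_1u+N_2v)\big].
\]
Thus, whenever $\varphi$ is elementary, all entries in Theorem~\ref{thm:main} are planar integrals of elementary functions. For the uniform distribution in $[-1,1]^d$ and for the Dirichlet distribution with parameters $\alpha_0,\ldots,\alpha_d$ one may take, respectively,
\[
\varphi(z)=\eee^{\ii z_0}\prod_{j=1}^d\frac{\sin z_j}{z_j}
\qquad\text{and}\qquad
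\varphi(z)=(1-\ii z_0)^{-\alpha_0}\prod_{j=1}^d(1-\ii z_0-\ii z_j)^{-\alpha_j}.
\]
In the second case, $\omega$ is an independent gamma variable with shape $\alpha_0+\ldots+\alpha_d$.
\end{example}

\subsection{Sylvester problem for partially symmetric distributions}
We now write points of $\R^d$ as $(y,z)\in\R^r\times\R^{d-r}$ and consider distributions that are invariant under orthogonal transformations of $z$. The $z$-coordinates can then be removed from the integrals, and we take $m=r+1$.

Suppose that $r\le d-3$ and that the projection of $\mu$ to the first $r+3$ coordinates has a density, which we write as $F_3(y,\|z\|)$ with $z\in\R^3$. Define successively
\[
F_j(y,\rho):=\int_\R F_{j+1}\big(y,\sqrt{\rho^2+x^2}\big)\,\dd x,\qquad j=2,1,0.
\]
For $u,v\in\R^{r+1}$ and $j\in\{0,2\}$, with $\rho^2=\ip u{\bar y}^2+\ip v{\bar y}^2$, let
\[
h_j(y,u,v):=\Big(t_0+\frac{t_++t_-}2\Big)F_j(y,\rho)+\ii\,(t_+-t_-)\int_0^{\ip u{\bar y}}F_{j+1}\big(y,\sqrt{\rho^2-x^2}\big)\,\dd x.
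\]
The counterpart of~\eqref{eq:abA} is
\begin{equation}\label{eq:abA2}
\begin{gathered}
a(u,v):=\int_{\R^r}h_0(y,u,v)\,\dd y,\qquad
A(u,v):=\int_{\R^r}h_2(y,u,v)\,\bar y\bar y^\top\dd y,\\
b(v):=t_+\,\mu\{z_1\leq\ip v{\bar y}\}+t_-\,\mu\{z_1\leq-\ip v{\bar y}\}.
\end{gathered}
\end{equation}
For $r=0$ there is no integration over $y$, and $\bar y=1$.

\begin{theorem}[Sylvester problem for partially symmetric distributions]\label{thm:partial}
Let $\mu$ be a non-degenerate distribution on $\R^d$, let $n=k_0+k_++k_-\geq d+2$ and $k_0\leq d+1$. Formula~\eqref{eq:master} holds with $m=r+1$ in each of the following cases.
\begin{itemize}
\item[(a)] $0\leq r\leq d$ and $\mu$ is the law of $(Y,\sigma G)$, where $G$ is standard normal in $\R^{d-r}$ and independent of $(Y,\sigma)\in\R^r\times(0,\infty)$. The vector $W:=\bar Y/\sigma$ satisfies $\E\|W\|^2<\infty$, and $a,b,A$ are given by~\eqref{eq:abA}.
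\item[(b)] $0\leq r\leq d-3$ and $\mu$ is invariant under orthogonal transformations of the last $d-r$ coordinates. For some $C,\delta>0$,
\begin{equation}\label{eq:dom}
F_3(y,\rho)\leq C\,(1+\|y\|^2+\rho^2)^{-(r+3+\delta)/2},
\end{equation}
and $a,b,A$ are given by~\eqref{eq:abA2}. In this case the integrals~\eqref{eq:I} converge absolutely.
\end{itemize}
In particular, in both cases and with $\bt=(t,1,0)$,
\begin{equation}\label{eq:pd_partial}
p_d(\mu)=\frac{2\,(d+2)!}{(d-r+1)!}\iint\frac{\partial}{\partial t}\Big(a(u,v)^{d-r+1}\det A(u,v)\Big)\Big|_{t=0}\,\dd u\,\dd v .
\end{equation}
\end{theorem}

\begin{example}[Bodies of revolution]
Let $d\geq4$ and let $\mu$ be uniform in a convex body $K=\{(y,z):y\in J,\ \|z\|\leq R(y)\}$, where $J\subset\R$ is an interval. Cylinders, cones and caps of a ball are of this form. Part~(b) applies with $r=1$ and
\[
F_j(y,\rho)=\frac{\kappa_{d-1-j}}{\vol K}\,\big(R(y)^2-\rho^2\big)^{(d-1-j)/2}\,\ind_{\{y\in J,\ \rho<R(y)\}},\qquad 0\leq j\leq3,
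\]
where $\kappa_\ell$ is the volume of the $\ell$-dimensional unit ball. Hence $p_d(\mu)$ and all expected face numbers are given by integrals over $\R^4$ involving a $2\times2$ determinant.
\end{example}

\begin{example}[Truncated normal distributions and normal mixtures]
After an affine transformation, part~(a) with $\sigma=1$ and $r=1$ covers normal distributions conditioned on a half-space or a slab. For general $r$ it covers mixtures of $r+1$ normal distributions with arbitrary means and a common nonsingular covariance matrix.
\end{example}

\begin{example}[Beta-type distributions]\label{ex:beta}
Let us recover the formulas of~\cite{GK}. Take $r=0$, $n=d+2$ and $\bt=(t,1,0)$. In the normal case $W=1$, so $a=2\pi A=g$. Integrating over $v$ in~\eqref{eq:pd_partial} gives
\[
p_d(\mu)=\frac{2n}{\sqrt{2\pi}}\int_\R\Phi^{n-1}\Big(\frac{\ii x}{\sqrt n}\Big)\eee^{-x^2/2}\,\dd x .
\]

Now let $\mu$ have density proportional to $(1-\|x\|^2)^\beta$ on the unit ball, with $d\geq3$ and $\alpha:=2\beta+d\geq3$. Put $c_\gamma=\Gamma(\gamma+\frac32)/(\sqrt\pi\,\Gamma(\gamma+1))$. Then $F_0(\rho)=(1-\rho^2)_+^{\alpha/2}$ and $F_1(\rho)=c_{(\alpha-1)/2}(1-\rho^2)_+^{(\alpha-1)/2}$. Since $F_j'(\rho)=-2\pi\rho F_{j+2}(\rho)$, we have $A=-\partial_va/(2\pi v)$. Moreover, $a$ vanishes for $|v|\geq1$, and
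\[
a(u,v)=(1-v^2)^{\alpha/2}\,a\big(u/\sqrt{1-v^2},0\big),\qquad |v|<1.
\]
Substituting $u=x\sqrt{1-v^2}$ separates the variables. With $H(x)=a(x,0)^n=O(|x|^{-n})$, an integration by parts yields
\[
I_{n,n}=\frac1{2\pi}\int_{-1}^1(1-v^2)^{\frac{\alpha n-1}2}\dd v\int_\R\big(\alpha nH(x)-xH'(x)\big)\dd x=c_{\alpha n/2}\int_\R H(x)\,\dd x .
\]
The function $H$ depends on $t$ only for $|x|<1$. Putting $x=\tanh w$ there, we arrive at
\[
p_d(\mu)=2n\int_\R c_{\frac{\alpha n}2}(\cosh w)^{-\alpha n-2}\Big(\frac12+\ii\int_0^wc_{\frac{\alpha-1}2}(\cosh y)^\alpha\,\dd y\Big)^{n-1}\dd w,
\]
which is the beta formula of~\cite{GK}. The beta prime formula follows in the same way from $F_0(\rho)=(1+\rho^2)^{-\alpha/2}$, where now $\alpha=2\beta-d$, with $u=x\sqrt{1+v^2}$ and $x=\sinh w$. The restriction $\alpha n>1$ of~\cite{GK} arises only in the integration by parts, whereas~\eqref{eq:pd_partial} converges absolutely for all $\beta>d/2$.
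\end{example}

\subsection{A further result}
For fixed $r$ our integrals lend themselves to Laplace's method as $d\to\infty$. We illustrate this with the combinatorial type of $[X_1,\ldots,X_{d+2}]$. It is determined by the absolute difference $\Delta_d$ between the sizes of the two classes of the Radon partition; see~\cite{KP}.

\begin{proposition}\label{prop:clt}
In the setting of Theorem~\ref{thm:partial}(a), keep $r$ and the law of $(Y,\sigma)$ fixed and assume~\eqref{eq:cond}. Put $M=\E[WW^\top]$ and $\varrho=\ip{\E W}{M^{-1}\E W}$. As $d\to\infty$, the variable $\Delta_d/\sqrt d$ converges in distribution to the absolute value of a centered normal variable with variance $1-2\varrho/\pi$.
\end{proposition}

For the normal distribution this follows from~\cite{Dav} and~\cite{FNP}. If $\sigma$ is constant, then $\varrho=1$, so the limit does not depend on the law of $Y$. For the Cauchy distribution the variance is $1-4/\pi^2$.

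\section{Proofs}\label{sec:proofs}

Let $C\subseteq\R^n$ be a polyhedral cone, $\Pi_C$ the nearest-point projection onto $C$, and $\xi$ a standard normal vector in $\R^n$. The \emph{conic intrinsic volume} $\upsilon_j(C)$ is the probability that $\Pi_C\xi$ lies in the relative interior of a $j$-dimensional face of $C$. We shall use the conic Crofton formula; see~\cite[Section~5]{ALMT} or~\cite[Section~6.5]{SW}. It states that if $C$ is not a linear subspace and $L$ is a uniform random linear subspace of codimension $\ell\in\{0,\ldots,n-1\}$, then
\begin{equation}\label{eq:crofton}
\P[C\cap L\neq\{0\}]=2\big(\upsilon_{\ell+1}(C)+\upsilon_{\ell+3}(C)+\ldots\big).
\end{equation}
The case $\ell=0$ is the Gauss--Bonnet relation. The formula also holds if $C$ is a linear subspace of dimension at most $\ell$, because both sides then vanish.

Define
\[
\psi_0(p)=\eee^{-p^2/2},\qquad\psi_\pm(p)=\eee^{-p^2/2}\Phi(\pm\ii p),\qquad\chi_0(q)=0,\qquad\chi_\pm(q)=\Phi(\pm q).
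\]
Then $\psi_\ast(p)=\E[\eee^{\ii p\xi_1}\ind_{\{\xi_1\in K_\ast\}}]$ for $\ast\in\{0,+,-\}$, and an integration by parts shows that $\psi_\ast(p)=O(1/(1+|p|))$. The key step is the following deterministic lemma.

\begin{lemma}\label{lem:key}
Let $w_1,\ldots,w_n\in\R^m$ be such that any $m$ of them are linearly independent. For $\tau\in\{0,+,-\}^n$ consider the cone
\[
C_\tau:=\Big\{\lambda\in K_{\tau_1}\times\ldots\times K_{\tau_n}:\ \sum_{i=1}^n\lambda_iw_i=0\Big\}.
\]
For $\eps>0$ and $S\subseteq\{1,\ldots,n\}$ with $|S|>m$, put $\Gamma_S=\sum_{i\in S}w_iw_i^\top$ and
\[
T_\eps(S,\tau):=\frac{\det\Gamma_S}{(2\pi)^m}\int_{\R^{2m}}\eee^{-\frac\eps2(\|u\|^2+\|v\|^2)}\prod_{i\in S}\psi_{\tau_i}(\ip u{w_i})\,\eee^{-\frac12\ip v{w_i}^2}\prod_{i\notin S}\chi_{\tau_i}(\ip v{w_i})\,\dd u\,\dd v .
\]
Then $0\leq T_\eps(S,\tau)\leq1$, and for $m<s\leq n$,
\[
\upsilon_{s-m}(C_\tau)=\lim_{\eps\downarrow0}\sum_{|S|=s}T_\eps(S,\tau).
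\]
\end{lemma}

\begin{proof}
Let $Z=\{i:\tau_i=0\}$. Since $\chi_0=0$, only sets $S\supseteq Z$ contribute. For such $S$ define
\begin{align*}
L_S&=\Big\{\lambda\in\R^n:\ \sum_i\lambda_iw_i=0,\ \lambda_i=0\text{ for }i\notin S\Big\},\\
O_S&=\{\lambda\in L_S:\ \tau_i\lambda_i>0\text{ for }i\in S\setminus Z\}.
\end{align*}
The non-empty sets $O_S$ are precisely the relative interiors of the faces of $C_\tau$. Each $O_S$ is open in $L_S$, and $\dim L_S=\max(|S|-m,0)$. Therefore
\begin{equation}\label{eq:vsum}
\upsilon_{s-m}(C_\tau)=\sum_{S\supseteq Z,\ |S|=s}\P[\Pi_{C_\tau}\xi\in O_S].
\end{equation}

Fix $S\supseteq Z$ with $|S|>m$ and write $\Gamma=\Gamma_S$. By the Karush--Kuhn--Tucker conditions, a point $\lambda\in O_S$ equals $\Pi_{C_\tau}\xi$ if and only if there is $v\in\R^m$ with
\[
\xi_i=\lambda_i+\ip v{w_i}\quad(i\in S),\qquad\qquad\tau_i\xi_i\leq\tau_i\ip v{w_i}\quad(i\notin S).
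\]
The equations form an orthogonal decomposition of $(\xi_i)_{i\in S}$. They force $\lambda$ to be the orthogonal projection $\Lambda$ of $\xi$ onto $L_S$, and $v$ to be $V:=\Gamma^{-1}\sum_{i\in S}\xi_iw_i$. The vectors $\Lambda$, $V$ and $(\xi_i)_{i\notin S}$ are independent, and $V$ is centered normal with covariance matrix $\Gamma^{-1}$. Hence
\begin{equation}\label{eq:intext}
\P[\Pi_{C_\tau}\xi\in O_S]=\P[\Lambda\in O_S]\cdot\E\prod_{i\notin S}\chi_{\tau_i}(\ip V{w_i}).
\end{equation}
If $O_S\ne\varnothing$, the two factors are the internal and the external angle of the face. If $O_S=\varnothing$, both sides vanish.

Now write $T_\eps(S,\tau)$ as the product of a $u$-integral and a $v$-integral, and give each of them the factor $(2\pi)^{-m/2}\sqrt{\det\Gamma}$. The $v$-part equals
\[
\E\Big[\eee^{-\eps\|V\|^2/2}\prod_{i\notin S}\chi_{\tau_i}(\ip V{w_i})\Big].
\]
It lies in $[0,1]$ and converges to the second factor in~\eqref{eq:intext}.

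For the $u$-part, let $\mathcal A$ be the event that $\xi_i\in K_{\tau_i}$ for all $i\in S$. Then $\prod_{i\in S}\psi_{\tau_i}(\ip u{w_i})=\E[\eee^{\ii\ip u{\Gamma V}}\ind_{\mathcal A}]$. Integrating over $u$, we find that the $u$-part equals
\[
\frac{\sqrt{\det\Gamma}}{\eps^{m/2}}\,\E\big[\eee^{-\|\Gamma V\|^2/(2\eps)}\ind_{\mathcal A}\big].
\]
The vector $\Gamma V$ is centered normal with covariance matrix $\Gamma$ and is independent of $\Lambda$. Conditioning on $\Gamma V=\sqrt\eps\,x$ turns the last expression into
\[
\int_{\R^m}\frac{\eee^{-\|x\|^2/2}}{(2\pi)^{m/2}}\,\eee^{-\eps\ip x{\Gamma^{-1}x}/2}\;
\P\big[\Lambda_i+\sqrt\eps\,\ip{\Gamma^{-1}x}{w_i}\in K_{\tau_i}\text{ for all }i\in S\big]\,\dd x .
\]
This lies in $[0,1]$. Since $|S|>m$ and any $m$ of the $w_i$ form a basis, no coordinate $\lambda_i$ with $i\in S$ vanishes identically on $L_S$. Thus $\Lambda_i\neq0$ a.s.\ for $i\in S$, and the integral converges to $\P[\Lambda\in O_S]$ as $\eps\downarrow0$. Together with~\eqref{eq:vsum} and~\eqref{eq:intext}, this proves the lemma.
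\end{proof}

Because the Gram determinant appears to the first power, it can be averaged. Let $W_1,W_2,\ldots$ be independent copies of $W$ and let $\phi$ be a bounded measurable function. Expanding both determinants gives Andr\'eief's identity
\begin{equation}\label{eq:andreief}
\E\Big[\det(W_1,\ldots,W_m)^2\prod_{i=1}^m\phi(W_i)\Big]=m!\,\det\E\big[\phi(W)WW^\top\big].
\end{equation}
Combining it with the Cauchy--Binet formula, we get for $s\geq m$
\begin{equation}\label{eq:CB}
\E\Big[\det\Big(\sum_{i=1}^sW_iW_i^\top\Big)\prod_{i=1}^s\phi(W_i)\Big]=\frac{s!}{(s-m)!}\,\big(\E\phi(W)\big)^{s-m}\det\E\big[\phi(W)WW^\top\big].
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:main}, \ref{thm:general} and~\ref{thm:partial}(a)]
Theorem~\ref{thm:general} is the case $r=d$, $\sigma=1/\omega$ of Theorem~\ref{thm:partial}(a). Theorem~\ref{thm:main} and~\eqref{eq:pd_partial} are the case $(k_0,k_+,k_-)=(1,d+1,0)$ of~\eqref{eq:master}. So it suffices to prove~\eqref{eq:master} in the setting of Theorem~\ref{thm:partial}(a).

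Write $X_i=(Y_i,\sigma_iG_i)$ and $W_i=\bar Y_i/\sigma_i$. Since $\mu$ is non-degenerate, any $m=r+1$ of the $W_i$ are a.s.\ linearly independent. Apply Lemma~\ref{lem:key} to these vectors, multiply $T_\eps(S,\tau)$ by $\bt^\tau:=t_{\tau_1}\cdots t_{\tau_n}$ and sum over $\tau$. In the integrand, an index $i\in S$ now contributes $g(\ip u{W_i},\ip v{W_i})$, and an index $i\notin S$ contributes $t_+\Phi(\ip v{W_i})+t_-\Phi(-\ip v{W_i})$.

These factors are bounded and $\E\det\Gamma_S<\infty$, so for $\eps>0$ we may take the expectation under the integral sign. By~\eqref{eq:CB},
\[
\sum_{|S|=s}\sum_\tau\bt^\tau\,\E T_\eps(S,\tau)=\binom ns\frac{s!}{(s-m)!}\int_{\R^{2m}}\eee^{-\frac\eps2(\|u\|^2+\|v\|^2)}a^{s-m}b^{n-s}\det A\,\dd u\,\dd v .
\]
As $0\leq T_\eps\leq1$, bounded convergence shows that the limit defining $I_{n,s}$ exists and that
\begin{equation}\label{eq:Ev}
\sum_\tau\bt^\tau\,\E\,\upsilon_{s-m}(C_\tau)=I_{n,s}(\bt),\qquad m<s\leq n.
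\end{equation}

The vector $(\lambda_i/\sigma_i)_{i\leq n}$ has the same signs as $\lambda$. It is an affine dependence of $X_1,\ldots,X_n$ if and only if $\sum_i\lambda_iW_i=0$ and $\lambda$ belongs to
\[
L:=\Big\{\lambda\in\R^n:\ \sum_i\lambda_iG_i=0\Big\}.
\]
Hence a non-zero affine dependence exists in $K_{\tau_1}\times\ldots\times K_{\tau_n}$ if and only if $C_\tau\cap L\neq\{0\}$. The subspace $L$ is uniformly distributed, has codimension $\ell=d-r$, and is independent of $C_\tau$.

Let $\tau$ contain the symbols $0,+,-$ exactly $k_0,k_+,k_-$ times. If $C_\tau$ is a linear subspace, then its elements are supported on $\{i:\tau_i=0\}$, so its dimension is at most $\max(k_0-m,0)\leq\ell$. Thus~\eqref{eq:crofton} applies in all cases. Since $m+\ell+1=d+2$, it gives
\[
P_n(k_0,k_+,k_-)=2\sum_{s=d+2,\,d+4,\ldots}\E\,\upsilon_{s-m}(C_\tau).
\]
There are $n!/(k_0!\,k_+!\,k_-!)$ such $\tau$. Comparing with~\eqref{eq:Ev} proves~\eqref{eq:master}.
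\end{proof}

\begin{remark}
The proof of~\eqref{eq:Ev} works for every square-integrable $W$ whose law vanishes on linear hyperplanes. With $\ell=0$ in~\eqref{eq:crofton}, it yields
\[
\P\big[0\in[W_1,\ldots,W_n]\big]=2\sum_{s=m+1,\,m+3,\ldots}I_{n,s}(0,1,0).
\]
If $W$ is symmetric, then $I_{n,s}(0,1,0)=2^{-n}\binom ns$. So this identity extends Wendel's formula~\cite{Wen} to non-symmetric distributions.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:d3}]
Let $m=d+1$, $Q=[X_1,\ldots,X_m]$ and $D=\det(\bar X_1,\ldots,\bar X_m)$. For $w=(w_0,\ldots,w_d)$ put
\[
\Theta(w)=\eee^{-w_0}\ind_{\{w\in\pos(\bar X_1,\ldots,\bar X_m)\}}\in[0,1].
\]
The substitution $w=\sum_i\lambda_i\bar X_i$, under which $w_0=\sum_i\lambda_i$, gives
\[
\int_{\R^m}\eee^{\ii\ip uw}\Theta(w)\,\dd w=|D|\prod_{i=1}^m\frac1{1-\ii\ip u{\bar X_i}} .
\]
Let $X\sim\mu$, let $E$ be standard exponential, and let $N$ be standard normal in $\R^m$, all independent of each other and of the sample. Then $\E\,\eee^{-\ii\ip u{E\bar X}}=c(u)$, and Fourier inversion gives
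\[
J_\eps:=\E\big[\Theta(E\bar X+\sqrt\eps N)\,\big|\,X_1,\ldots,X_m\big]
=\frac{|D|}{(2\pi)^m}\int_{\R^m}\frac{\eee^{-\eps\|u\|^2/2}\,c(u)}{\prod_{i=1}^m(1-\ii\ip u{\bar X_i})}\,\dd u .
\]
We have $0\leq J_\eps\leq1$. Since $\mu(\partial Q)=0$ and $\E\,\eee^{-E}=\frac12$, it follows that $J_\eps\to\frac12\mu(Q)$ as $\eps\downarrow0$.

Now square $J_\eps$ and take expectations. Fubini's theorem applies because $\E D^2<\infty$, and~\eqref{eq:andreief} gives
\[
\E\,\mu(Q)^2=4\lim_{\eps\downarrow0}\E J_\eps^2=\frac{4\,m!}{(2\pi)^{2m}}\iint c(u)\,c(v)\det B(u,v)\,\dd u\,\dd v .
\]
The first claim follows since $p_d^*(\mu)=\binom{d+3}2\E\,\mu(Q)^2$.

The number $U$ of non-vertices among $d+3$ points takes only the values $0,1,2$. Hence $\P[U=0]=1-\E U+\P[U=2]$. Here $\P[U=2]=p_d^*(\mu)$, and $\E U=(d+3)P_{d+3}(1,d+2,0)$ by~\eqref{eq:faces}.
\end{proof}

We turn to absolute convergence. Put $g^*(p,q)=\eee^{-q^2/2}/(1+|p|)$. Then $|g|\leq Cg^*$, uniformly for $\bt$ in a bounded set. From now on, $C$ and $c$ denote positive constants that may change from line to line.

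\begin{lemma}\label{lem:abs}
If $\E\|W\|^2<\infty$ and~\eqref{eq:cond} holds, then the function
\[
\Omega(u,v):=\E\Big[\det(W_1,\ldots,W_m)^2\prod_{i=1}^{m+1}g^*(\ip u{W_i},\ip v{W_i})\Big]
\]
is Lebesgue integrable on $\R^{2m}$. Moreover, $|a\det A|\leq C\Omega$, and the integrals~\eqref{eq:I} converge absolutely.
\end{lemma}

\begin{proof}
Let $D_l$ be the determinant of $W_1,\ldots,W_{m+1}$ with $W_l$ omitted. The integral of $\prod_i\eee^{-\ip v{W_i}^2/2}$ over $v$ is at most $(2\pi)^{m/2}/|D_{m+1}|$.

For the integral over $u$, take $0<\theta<1/m$ and put $\theta_1=\ldots=\theta_m=\theta$ and $\theta_{m+1}=1-m\theta$. H\"older's inequality with these weights gives
\[
\int_{\R^m}\prod_{i=1}^{m+1}\frac1{1+|\ip u{W_i}|}\,\dd u
\leq\prod_{l=1}^{m+1}\Big(\int_{\R^m}\prod_{i\neq l}\big(1+|\ip u{W_i}|\big)^{-\frac1{1-\theta_i}}\dd u\Big)^{\theta_l}
=C\prod_{l=1}^{m+1}|D_l|^{-\theta_l},
\]
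because all exponents $1/(1-\theta_i)$ exceed $1$. Consequently,
\[
\int_{\R^{2m}}\Omega\,\dd u\,\dd v\leq C\,\E\Big[|D_{m+1}|^{m\theta}\prod_{l=1}^m|D_l|^{-\theta}\Big].
\]
For small $\theta$ this is finite, by H\"older's inequality, \eqref{eq:cond} and $\E D_{m+1}^2<\infty$. The bound on $a\det A$ follows from~\eqref{eq:andreief}. The last claim holds because $a$ and $b$ are bounded.
\end{proof}

Let us check~\eqref{eq:cond} for the beta prime distribution with density $f^*(x)$ proportional to $(1+\|x\|^2)^{-(d+\delta)/2}$. This is the law of $(G',G)/\zeta$, where $G'\in\R^r$ and $G\in\R^{d-r}$ are standard normal, $\zeta$ is a chi variable with $\delta$ degrees of freedom, and all three are independent. It is therefore of the form in Theorem~\ref{thm:partial}(a), with
\begin{equation}\label{eq:Wstar}
Y^*=G'/\zeta,\qquad\sigma^*=1/\zeta,\qquad W^*=(\zeta,G').
\end{equation}
Gram--Schmidt orthogonalization of the rows shows that $|\det(W_1^*,\ldots,W_m^*)|$ is a product of independent chi variables with $m\delta,r,r-1,\ldots,1$ degrees of freedom. So $W^*$ satisfies~\eqref{eq:cond}. Taking $r=d$ and dividing by $\zeta_1\cdots\zeta_m$, we see from H\"older's inequality that $W=\bar X$ satisfies~\eqref{eq:cond} whenever $\mu$ has a density bounded by $Cf^*$. This includes all bounded densities with compact support.

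\begin{proof}[Proof of Theorem~\ref{thm:partial}(b)]
We deduce this from part~(a) by linearity and approximation. Let $\mathcal M$ be the space of finite signed measures $\nu$ on $\R^d$ that are invariant under orthogonal transformations of $z$ and whose marginal density satisfies~\eqref{eq:dom} in absolute value, with the given $\delta$ and some $C$. The functions $a,b,A$ in~\eqref{eq:abA2} are linear in $\nu$ and depend only on $F_3$.

Let $\mathcal R(\nu)$ be the right-hand side of~\eqref{eq:master}. The left-hand side has the form $\mathcal L(\nu)=\int\Psi\,\dd\nu^{\otimes n}$, where $\Psi$ is a multiple of an indicator function. Both sides are homogeneous of degree $n$ in $\nu$.

\smallskip
\emph{Step 1: the two definitions of $a,b,A$ agree.}
Suppose that $\nu$ is as in part~(a) and that $Y$ has a density $f_Y$. Then
\[
F_j(y,\rho)=f_Y(y)\,\E\big[(2\pi\sigma^2)^{-j/2}\eee^{-\rho^2/(2\sigma^2)}\,\big|\,Y=y\big],\qquad0\leq j\leq3.
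\]
By~\eqref{eq:Phi}, it follows that
\begin{equation}\label{eq:hj}
h_j(y,u,v)=f_Y(y)\,\E\big[(2\pi\sigma^2)^{-j/2}g(\ip uW,\ip vW)\,\big|\,Y=y\big],\qquad j\in\{0,2\}.
\end{equation}
Also $\nu\{z_1\leq\ip v{\bar y}\}=\E\,\Phi(\ip vW)$. Thus~\eqref{eq:abA2} coincides with~\eqref{eq:abA}.

\smallskip
\emph{Step 2: absolute convergence and continuity of $\mathcal R$.}
The right-hand side of~\eqref{eq:dom} is a multiple of the marginal density of $f^*$. So, for $\nu\in\mathcal M$, each of the two terms in $h_j$ is bounded in absolute value by a constant times the corresponding term for $f^*$. Using~\eqref{eq:hj} for $f^*$, in the notation of~\eqref{eq:Wstar}, we get
\[
|h_j(y,u,v)|\leq C f_{Y^*}(y)\,\E\big[\zeta^jg^*(\ip u{W^*},\ip v{W^*})\,\big|\,Y^*=y\big].
\]
Since $\zeta\bar Y^*=W^*$ is square-integrable, $a$ and $A$ are well defined and bounded; clearly so is $b$. As in~\eqref{eq:andreief},
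\[
\det A=\frac1{m!}\int\det(\bar y_1,\ldots,\bar y_m)^2\prod_{i=1}^mh_2(y_i,u,v)\,\dd y_1\ldots\dd y_m .
\]
Hence $|a\det A|\leq C\Omega^*$, where $\Omega^*$ is the integrable function that Lemma~\ref{lem:abs} associates with $W^*$. This proves absolute convergence.

Next, let $\nu_l\in\mathcal M$ satisfy~\eqref{eq:dom} in absolute value with a common constant, and let their marginal densities converge almost everywhere to that of $\nu$. In $h_0$ and $h_2$, the function $F_3$ occurs only under an integral over its second argument. So for almost every $y$, the functions $h_0$ and $h_2$ converge at every $(u,v)$. By the bounds above and dominated convergence, $a,b,A$ converge pointwise and $\mathcal R(\nu_l)\to\mathcal R(\nu)$.

\smallskip
\emph{Step 3: continuous densities with compact support.}
Consider the functions
\begin{equation}\label{eq:basic}
\phi(y)\,\eee^{-k\|z\|^2}f^*(y,z),
\end{equation}
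where $k\geq1$ is an integer and $\phi\geq0$ is continuous with compact support. We have
\[
f^*(y,z)=C\int_0^\infty\theta^{(d+\delta)/2-1}\eee^{-\theta(1+\|y\|^2+\|z\|^2)}\,\dd\theta.
\]
Therefore a non-zero combination of functions~\eqref{eq:basic} with positive coefficients is, after normalization, the density of a vector $(Y,\sigma G)$ with $Y$ bounded and $\E\sigma^{-2}<\infty$. By part~(a) and Step~1, it satisfies $\mathcal L=\mathcal R$. Both sides are polynomials in the coefficients of the combination, so the equality persists for arbitrary real coefficients.

Now let $f$ be an invariant continuous function with compact support. By the Stone--Weierstrass theorem on $\R^r\times[0,\infty)$, the quotient $f/f^*$ is a uniform limit of real linear combinations of the functions $\phi(y)\eee^{-k\|z\|^2}$. The corresponding measures converge in total variation, so $\mathcal L$ converges. By Step~2, so does $\mathcal R$. Hence $\mathcal L=\mathcal R$ for the measure with density $f$.

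\smallskip
\emph{Step 4: the general case.}
Restrict $\mu$ to the ball of radius $l$, and convolve the result with a continuous radial probability density supported in the ball of radius $1/l$. Step~3 applies to the resulting measure $\mu_l$. The marginal densities of the $\mu_l$ satisfy~\eqref{eq:dom} with a common constant. They converge to that of $\mu$ in $L^1$, hence almost everywhere along a subsequence. Along this subsequence $\mathcal R(\mu_l)\to\mathcal R(\mu)$, by Step~2.

Finally, $\mu_l\to\mu$ weakly. Every non-zero affine dependence is a sum of dependences of minimal support whose signs agree with its own. For points in general position, Cramer's rule expresses the signs of the latter through the signs of the determinants $\det(\bar x_{i_0},\ldots,\bar x_{i_d})$. So $\Psi$ is locally constant at configurations in general position, and these have full $\mu^{\otimes n}$-measure. Therefore $\mathcal L(\mu_l)\to\mathcal L(\mu)$, which completes the proof.
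\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Let $n=d+2$ and $\bt=(0,\eee^{-\ii\theta},\eee^{\ii\theta})$ with $\theta\in\R$. Almost surely, the non-zero affine dependences realize exactly two sign patterns, which are opposite and contain no zeros. Hence~\eqref{eq:master} gives
\begin{equation}\label{eq:char}
\E\cos(\theta\Delta_d)=\frac{n!}{(n-m)!}\iint a^{n-m}\det A\,\dd u\,\dd v,
\end{equation}
where now
\[
g(p,q)=\eee^{-(p^2+q^2)/2}\Big(\cos\theta+\sqrt{2/\pi}\,\sin\theta\int_0^p\eee^{z^2/2}\,\dd z\Big).
\]
The term containing $\sin\theta$ is at most $C|\theta|\min(1,|p|)$ in absolute value. Since $M$ is positive definite, we obtain
\[
|a(u,v)|\leq1-c\min\big(1,\|u\|^2+\|v\|^2\big)+C|\theta|\min(1,\|u\|).
\]

Take $\theta=x/\sqrt n$ with $x\in\R$ fixed. By Lemma~\ref{lem:abs}, the region $\|u\|^2+\|v\|^2\geq1$ contributes $O(n^m(1-c/2)^n)$ to~\eqref{eq:char}. In the remaining region replace $(u,v)$ by $(u,v)/\sqrt n$. The Jacobian $n^{-m}$ asymptotically cancels the prefactor. The new integrand is bounded by $C\exp(-c(\|u\|^2+\|v\|^2)+C|x|\,\|u\|)$, and it converges pointwise to
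\[
\frac{\det M}{(2\pi)^m}\exp\Big(-\frac{x^2+\ip u{Mu}+\ip v{Mv}}2+\sqrt{2/\pi}\,x\,\ip u{\E W}\Big).
\]
By dominated convergence,
\[
\E\cos\big(x\Delta_d/\sqrt n\big)\longrightarrow\exp\Big(-\frac{x^2}2\Big(1-\frac{2\varrho}\pi\Big)\Big).
\]
The left-hand side is the characteristic function of $\Delta_d/\sqrt n$ multiplied by an independent symmetric sign. The claim follows from L\'evy's continuity theorem.
\end{proof}

\end{document}
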